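# Faster-than-Gradient-Descent Rates for Penalty-Based Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty methods replace a bilevel problem by a single-level objective $F_\gamma$ whose gradient needs only first-order information. Jiang, Xiao and Chen stated that $F_\gamma$ is $\mathcal O(1)$-smooth under coupled lower-level constraints. They deduced that $\mathcal O(\epsilon^{-1})$ outer iterations and $\mathcal O(\epsilon^{-2})$ gradient calls bring the squared gradient norm below $\epsilon$. We show that this smoothness can fail when the active set changes, and we replace it by a property that gives faster rates: locally, $F_\gamma$ is exactly an explicit $\mathcal O(1)$-Lipschitz functional of an $\mathcal O(1)$-smooth map. With smoothness of order $p$, a trust-region method then needs $\mathcal O(\epsilon^{-(p+1)/(2p)}+\log\gamma)$ outer iterations, without strict complementarity. For $p=1$ it uses $\tilde{\mathcal O}(\epsilon^{-1})$ gradient calls in total. For $p=2$, an unconstrained upper level and a generic rank condition, a Krylov variant uses $\tilde{\mathcal O}(\epsilon^{-7/8})$ gradient calls, with only logarithmic dependence on the dimension. This exponent is optimal already for smooth single-level problems.**

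***Index Terms*—bilevel optimization, penalty, coupled constraints, acceleration, oracle complexity**

## I. Introduction

In pricing and network design, a leader's decision changes both the cost and the feasible set of a follower. Such tasks are modeled by BiLevel Optimization (BLO) with coupled constraints:

$$\min_{x\in\mathcal X}\ \phi(x):=f(x,y_g^*(x)),\qquad y_g^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^{d_x}$, $\mathcal Y(x):=\{y\in\mathbb R^{d_y}:c(x,y)\le0\}$, and $c$ has $d_c$ components. The functions $f$ and $g$ are the upper-level (UL) and lower-level (LL) objectives. Any fixed LL domain is assumed to be given by smooth convex inequalities, which are included in $c$.

Penalty methods [3]–[5] avoid differentiating $y_g^*$. For a large $\gamma$, typically $\gamma=\Theta(\epsilon^{-0.5})$, they work with

$$F_\gamma(x):=\min_{y\in\mathcal Y(x)}\big(f(x,y)+\gamma g(x,y)\big)-\gamma\min_{y\in\mathcal Y(x)}g(x,y).\tag{2}$$

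Write $N_{\mathcal X}$ for the normal cone. We call $x\in\mathcal X$ *$\epsilon$-stationary* if

$$\operatorname{dist}^2\big(0,\nabla F_\gamma(x)+N_{\mathcal X}(x)\big)\le\epsilon.\tag{3}$$

For every step size, (3) implies the same bound on the squared generalized gradient, which is the metric of [1].

The direct smoothness estimate for $F_\gamma$ is $\mathcal O(\gamma)$, so gradient descent takes $\mathcal O(\gamma\epsilon^{-1})$ iterations [3]. The main theorem of Jiang, Xiao and Chen [1, Theorem 3], repeated in [2], states an $\mathcal O(1)$ estimate. However, $F_\gamma$ converges to $\phi$, which can have kinks, and Proposition 1 shows that the order $\gamma$ is attained. We therefore ask:

**(Q):** *Can the penalty problem be solved as fast as a smooth single-level problem, including at accelerated rates, when the LL active set changes?*

We answer this by moving the ill-conditioning into an explicit problem in at most $d_c$ multipliers. The part of $F_\gamma$ that must be learned from the oracle is then smooth uniformly in $\gamma$.

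**TABLE I: Complexities for $\gamma=\Theta(\epsilon^{-0.5})$ and fixed $d_c$**

| Method | LL constraint | Order $p$ | Outer iterations | Gradient calls |
|---|---|---|---|---|
| F²BA [6] | none | 1 | $\mathcal O(\epsilon^{-1})$ | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| AccF²BA [6] | none | 2 | $\tilde{\mathcal O}(\epsilon^{-7/8})$ | $\tilde{\mathcal O}(\epsilon^{-7/8})$ |
| BLOCC [3] | coupled | 1 | $\mathcal O(\epsilon^{-1.5})$ | $\tilde{\mathcal O}(\epsilon^{-2.5})$ |
| Stated in [1], [2] (see Proposition 1) | coupled | 1 | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\epsilon^{-2})$ |
| **Theorem 2** | coupled | 1 | $\mathcal O(\epsilon^{-1})$ | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| **Theorem 2** | coupled | any | $\mathcal O(\epsilon^{-\frac{p+1}{2p}})$ | $\tilde{\mathcal O}(d_x^{p-1}\epsilon^{-\frac{p+1}{2p}})$ |
| **Theorem 3** (with Assumption 3) | coupled | 2 | $\mathcal O(\epsilon^{-3/4})$ | $\tilde{\mathcal O}(\epsilon^{-7/8})$ |

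### A. Contributions

**C1)** *We disprove the $\mathcal O(1)$-smoothness of $F_\gamma$ and prove an exact composite representation whose constants do not depend on $\gamma$* (Section III-A). It holds at every order of smoothness.

**C2)** *We obtain $\mathcal O(\epsilon^{-(p+1)/(2p)}+\log\gamma)$ outer iterations* (Section III-B). The case $p=1$ uses the smoothness assumed in [1] and lowers the total cost stated there from $\mathcal O(\epsilon^{-2})$ to $\tilde{\mathcal O}(\epsilon^{-1})$. Every $p\ge2$ improves the outer rate as well.

**C3)** *We obtain $\tilde{\mathcal O}(\epsilon^{-7/8})$ gradient calls in high dimension* (Section IV). To our knowledge, this is the first such bound with exponent below one for a lower level whose active set may change.

### B. Prior art

Without LL constraints, Chen, Ma and Zhang [6] proved that the gradient and Hessian of $F_\gamma$ are Lipschitz uniformly in $\gamma$, and derived the first two rows of Table I. Theirs is the closest accelerated result. With constraints, the analyses in [3]–[5] pay a factor $\gamma$. Kornowski et al. [7] reach $\tilde{\mathcal O}(\epsilon^{-1})$ for linear equalities, and slower rates for Goldstein stationarity under linear inequalities. Recent work treats barrier surrogates [8] and KKT points of minimax reformulations [9]. Assuming strict complementarity everywhere would remove the kinks, but it forces a constant active set and can fail robustly [10].

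We use several known ideas. Viewing $F_\gamma$ as a difference quotient of a value function follows [5], and Lemma 1 is a quantitative form of classical sensitivity analysis [15]. Cartis, Gould and Toint [11] analyze models that expand an inner map and keep a nonconvex Lipschitz outer function exact. Lemma 3 adapts the randomized Krylov analysis of Carmon and Duchi [12] to inexact products. Lemma 4 uses a second-order correction in the sense of Fletcher [13]. The genericity argument follows Scholtes and Stöhr [14].

## II. Preliminaries on the Penalty Reformulation

Fix an integer $p\ge1$ and a starting point $x_0\in\mathcal X$. Write $\mathbb B(x,r)$ for the closed Euclidean ball and $\sigma_{\min}(B):=\min_{\|w\|=1}\|B^\top w\|$. Conditions on empty index sets are vacuous.

**Assumption 1** (Smoothness of order $p$)**.** *On $\mathbb R^{d_x}\times\mathbb R^{d_y}$: (1) $g$ is $\mu_g$-strongly convex in $y$ and each $c_i$ is convex in $y$; (2) $\nabla f,\nabla g,\nabla c$ are $\ell$-Lipschitz; (3) the maps $f,c,\nabla_yf,\nabla_yg,\nabla_yc$ have $\ell$-Lipschitz derivatives of orders $1,\dots,p$.*

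**Assumption 2** (Constraints)**.** *The set $\mathcal X$ is closed and convex, $\mathcal Y(x)\neq\emptyset$ on $\mathcal X$, and $\phi(x_0)-\inf_{\mathcal X}\phi\le\Delta$. For each $x$ in $\mathcal X_0:=\{x\in\mathcal X:\phi(x)\le\phi(x_0)+1\}$, the following hold at $(x,y_g^*(x))$:*

1. *$\sigma_{\min}(\nabla_yc_{I(x)})\ge\nu>0$, where $I(x):=\{i:c_i\ge-\nu\}$;*
2. *$\nabla f$, $\nabla c$ and the LL multiplier $\lambda_g^*(x)$ have norm at most $\ell$.*

For $p=1$, Assumption 1(3) follows from the condition in [1] that the Hessians are Lipschitz in $y$. Indeed, difference quotients in a $y$-direction then have uniformly Lipschitz gradients, and so does their limit. Assumption 2 quantifies the linear independence constraint qualification (LICQ). When $\mathcal X_0$ is compact, its two conditions follow from pointwise LICQ (Appendix E).

A *constant* depends only on $\ell,\mu_g,\nu,p,d_c$. The symbols $C$ and $\mathcal O(\cdot)$ refer to such constants. The notation $\tilde{\mathcal O}$ also hides powers of logarithms of $\gamma$, $1/\epsilon$, $d_x$ and the inverse failure probability. A map is *regular* if its derivatives of orders $1,\dots,p$ are bounded by $C$ and are $C$-Lipschitz.

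One *gradient call* returns the values and gradients of $f,g,c$ at one point. We assume that $(y_g^*(x_0),\lambda_g^*(x_0))$ is known to a small constant accuracy. This requires one LL solve, whose cost is independent of $\epsilon$ and $\gamma$.

Fix $\bar x\in\mathcal X_0$ and $\bar y:=y_g^*(\bar x)$. Take any $I$ with $\{i:c_i(\bar x,\bar y)\ge-\nu/2\}\subseteq I\subseteq I(\bar x)$, and let $\bar\lambda\in\mathbb R^I$ be the LL multiplier. Define

$$L(x,y,\lambda,s):=g(x,y)+sf(x,y)+\langle\lambda,c_I(x,y)\rangle,\qquad D(x,\lambda,s):=\min_yL(x,y,\lambda,s).\tag{4}$$

**Lemma 1.** *Under Assumptions 1 and 2 there are constants $\rho,\rho_1,\alpha>0$ with the following properties.*

*(a) For $z=(x,\lambda,s)$ within $\rho$ of $\bar z:=(\bar x,\bar\lambda,0)$, $L$ is $\mu_g/2$-strongly convex and $C$-smooth in $y$. The gradient $\nabla D$ equals $(\nabla_xL,c_I,f)$ at the minimizer $y(z)$ and is $C$-Lipschitz. The map $\nabla_{(\lambda,s)}D$ is regular, and $\nabla^2_{\lambda\lambda}D\preceq-\alpha\,\mathrm{Id}$.*

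*(b) For $\|(x-\bar x,s)\|\le\rho_1$, the maximizer $\lambda(x,s)$ of $D(x,\cdot,s)$ over $\mathcal D:=\{\lambda\ge0:\|\lambda-\bar\lambda\|\le\rho/2\}$ is $C$-Lipschitz and lies within $\rho/8$ of $\bar\lambda=\lambda(\bar x,0)$. The maximum equals $V(x,s):=\min_{y\in\mathcal Y(x)}(g+sf)$.*

*(c) For $\gamma\ge2/\rho_1$, on $\mathbb B(\bar x,\rho_1/2)$ we have $|F_\gamma-\phi|\le C/\gamma$ and $\|\nabla F_\gamma\|\le C$, and $\nabla F_\gamma$ is $l_\gamma$-Lipschitz with $l_\gamma:=C\gamma$.*

The proof is in Appendix A.

## III. Improved Convergence Rates under Coupled Constraints

### A. Smoothness of $F_\gamma(x)$ in composite form

The factor $\gamma$ in Lemma 1(c) cannot be removed.

**Example 1.** *Let $\mathcal X=\mathbb R$, $f(x,y)=2y-x$, $g(x,y)=y^2/2$ and $c(x,y)=x-y$.*

This problem satisfies Assumptions 1–5 of [1] and all assumptions of the present paper. Here $\phi(x)=|x|$. Kinks of this kind are well known; see [2, Fig. 1].

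**Proposition 1.** *In Example 1, the smoothness constant of $F_\gamma$ is exactly $\gamma$. For every step size $\eta\ge2/\gamma$, gradient descent on $F_\gamma$ has a two-cycle on which $|F_\gamma'|=1$.*

*Proof.* The two minimizers in (2) are $\max\{x,-2/\gamma\}$ and $\max\{x,0\}$. Hence $F_\gamma'(x)=\max\{-1,\min\{1,1+\gamma x\}\}$. The cycle consists of the points $-1/\gamma\pm\eta/2$. ∎

Thus Theorem 3 and Proposition 4 of [1] do not hold as stated. The substitution $y\mapsto y+x$ gives the same $F_\gamma$ with the uncoupled constraint $y\ge0$.

To identify what is uniformly smooth, we center each of the two dual problems in (2) at its own solution. Fix a radius $r>0$. For $j=0,1$, take any $\lambda^j$ within $\min\{r,1/\gamma\}$ of $\lambda(\bar x,j/\gamma)$. For $u\in\mathbb R^I$, set

$$E(x,u):=D(x,\lambda^0+u,0),\qquad \Phi(x,u):=\gamma\big[D(x,\lambda^1+u,1/\gamma)-E(x,u)\big].\tag{5}$$

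The *inner map* is $A:=(\Phi,b)$, where $b:=\nabla_uE$.

For constants $C_0,\beta$, let $Q:=[-C_0r,C_0r]^I$ and $Q_j:=\{u\in Q:u\ge-\lambda^j\}$. Call a $C^1$ map $\hat A=(\hat\Phi,\hat b)$ on $Q$ *admissible* if $\|\nabla\hat A\|\le\beta$ and $\hat b=\nabla\hat E$ for some $\hat E$ with $\nabla^2\hat E\preceq-\frac\alpha2\mathrm{Id}$. The *outer functional* is

$$\Psi(\hat A):=\max_{Q_1}(\gamma\hat E+\hat\Phi)-\max_{Q_0}\gamma\hat E.\tag{6}$$

It does not depend on the additive constant in $\hat E$.

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $C_0,\beta,r_*,\gamma_*$ such that the following hold for all $\bar x\in\mathcal X_0$, $r\le r_*$ and $\gamma\ge\gamma_*$.*

*(a) The map $A$ is regular on $\mathbb B((\bar x,0),\rho/4)$.*

*(b) For $\|x-\bar x\|\le5r$, the map $A(x,\cdot)$ is admissible and $F_\gamma(x)=\Psi(A(x,\cdot))$. The same holds for $A(x,\cdot+n)$ if $\|n\|\le r$ and $n$ is supported on $\{i:\bar\lambda_i\ge\nu/2\}$.*

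*(c) Any two admissible maps satisfy*

$$\Psi(\hat A)-\Psi(\check A)\le\sup_Q(\hat\Phi-\check\Phi)+C\sup_Q\|\hat b-\check b\|.\tag{7}$$

*(d) If $T$ is the degree-$p$ Taylor polynomial of $A$ at $(\bar x,0)$, then the model $M(x):=\Psi(T(x,\cdot))$ satisfies*

$$|F_\gamma(x)-M(x)|\le Cr^{p+1}\qquad\text{for }\|x-\bar x\|\le5r.\tag{8}$$

*A model satisfying (8) can also be formed from Taylor coefficients with errors at most $r^{p+1}$.*

The proof is in Appendix B. For $p=1$, (8) is the quadratic error bound that $\mathcal O(1)$-smoothness would give, with $M$ in place of the tangent plane. The model can be built from gradient calls alone.

**Lemma 2.** *Given a constant-accuracy estimate of $(\bar y,\bar\lambda)$, each of the following can be computed to accuracy $\zeta\le1/2$ with $\mathcal O(\log^2(\gamma/\zeta))$ gradient calls:*

*(a) the primal–dual solution in Lemma 1(b), and the gradient $\nabla F_\gamma(x)$ in Lemma 1(c);*

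*(b) $A(\bar x,0)$, and the vector $\nabla\partial_{e_1}\cdots\partial_{e_k}A_i(\bar x,0)$ for any component $i$, any $0\le k<p$ and any unit directions $e_1,\dots,e_k$.*

The proof is in Appendix A.

### B. A trust-region penalty method

A *step of radius $r$ and accuracy $\tau$* at $\bar x$ returns a point $x^+\in\mathcal X$ and a number $\hat\Delta$ such that

$$F_\gamma(x^+)\le\min_{\mathcal X\cap\mathbb B(\bar x,r)}F_\gamma+\tau r,\qquad\big|\hat\Delta-\big(F_\gamma(\bar x)-F_\gamma(x^+)\big)\big|\le\tau r.\tag{9}$$

The *order-$p$ step* minimizes $M$ over $\mathcal X\cap\mathbb B(\bar x,r)$ to within $r^{p+1}$ and sets $\hat\Delta=M(\bar x)-M(x^+)$. By (8), its accuracy is $Kr^p$ for a constant $K$. We choose $K\ge r_*^{-p}$ large enough that the order-1 step also has accuracy $Kr$.

Bound (8) controls function values only. To obtain a small gradient, Algorithm 1 shrinks the radius to $1/\gamma$ and finishes with projected gradient steps. The acceptance thresholds increase slightly between stages, which makes every stage after the first short. The parameters are

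$$\delta=\frac{\sqrt\epsilon}{45},\qquad r_0=\Big(\frac\delta K\Big)^{1/p},\qquad r_j=\frac{2^{1-j}r_0}{\lceil Kr_0/\delta\rceil}\quad(j\ge1),$$

$$\tau_0=\theta_0=\delta,\qquad\tau_j=2^{1-j}\delta,\qquad\theta_j=\theta_{j-1}+3\tau_{j-1}\quad(j\ge1).$$

Let $J$ be the first $j\ge1$ with $r_j\le1/\gamma$.

**Algorithm 1** Trust-region penalty method

1. Set $x=x_0$.
2. For stages $j=0,1,\dots,J$:
   - Compute a step $(x^+,\hat\Delta)$ of radius $r_j$ at $x$. Use order $p$ if $j=0$ and order 1 otherwise.
   - If $\hat\Delta>(\theta_j+\tau_j)r_j$, set $x=x^+$ and repeat. Otherwise end the stage.
3. Compute $\hat g$ with $\|\hat g-\nabla F_\gamma(x)\|\le\delta$, and set $x^+=\mathrm{Proj}_{\mathcal X}(x-\hat g/l_\gamma)$.
4. If $l_\gamma\|x^+-x\|\le22\delta$, output $x^+$. Otherwise set $x=x^+$ and return to line 3.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For all $\epsilon\in(0,1]$ and $\gamma\ge\gamma_*$, Algorithm 1 outputs an $\epsilon$-stationary point after*

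$$\mathcal O\big((1+\Delta)\,\epsilon^{-\frac{p+1}{2p}}+\log\gamma\big)$$

*outer iterations, counting both model steps and gradient steps. It uses $\tilde{\mathcal O}\big((1+\Delta)\,d_x^{p-1}\epsilon^{-\frac{p+1}{2p}}\big)$ gradient calls.*

The proof is in Appendix C. The exponent is that of optimal order-$p$ methods for smooth single-level problems [16].

## IV. Extension to Acceleration in High Dimension

For $p=2$, Theorem 2 pays a factor $d_x$ to learn the Hessians of all components of $A$. We now show that a short Krylov sequence for one combination of these Hessians is enough.

**Assumption 3** (Transversality)**.** *We have $\mathcal X=\mathbb R^{d_x}$. For each $x\in\mathcal X_0$, with $I_+(x):=\{i:\lambda_{g,i}^*(x)\ge\nu\}$, the matrix*

$$\Gamma(x):=\begin{pmatrix}\nabla^2_{yx}L&\nabla^2_{yy}L&\nabla_yc_{I_+(x)}^\top\\ \nabla_xc_{I(x)}&\nabla_yc_{I(x)}&0\end{pmatrix},\tag{10}$$

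*evaluated at $(x,y_g^*(x),\lambda_g^*(x),0)$, satisfies $\sigma_{\min}(\Gamma(x))\ge\nu$.*

This is a quantitative form of the standard MPEC-LICQ [14] for the KKT reformulation of (1). It allows changes of the active set and minimizers at kinks, as in Example 1.

**Proposition 2.** *Let Assumption 1 hold and let $\mathcal X=\mathbb R^{d_x}$.*

*(a) Write $x=(x',x'')$. Assumption 2 implies Assumption 3, with a smaller constant $\nu$, in each of these cases:*

- *the leader sets capacities: $c=\tilde c(x',y)-x''$ and $g$ does not depend on $x''$;*
- *the leader sets prices: $g=\tilde g(x',y)+\langle x'',y\rangle$ and $c$ does not depend on $x''$.*

*(b) Let $g,c$ be $C^\infty$. For almost every $t\in\mathbb R^{d_c}$, the problem with constraints $c\le t$ has the following property. If its LL is always feasible, $\mathcal X_0$ is compact, and LICQ holds at the LL solutions over $\mathcal X_0$, then Assumptions 2 and 3 hold for some $\ell,\nu,\Delta$.*

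The proof is in Appendix E. In (b), $\nu$ depends on the instance. In (a), it is independent of the dimensions.

**Algorithm 2** Krylov step at $\bar x$, with radius $r$ and failure probability $\chi$

1. Choose $I_+$ with $\{i:\bar\lambda_i\ge\nu\}\subseteq I_+\subseteq\{i:\bar\lambda_i\ge\nu/2\}$.
2. Compute all vectors $\nabla A_i$ and $\nabla\partial_{u_k}A_i$ at $(\bar x,0)$ to accuracy $r^3$. Let $W\subseteq\mathbb R^{d_x}$ be the span of their $x$-parts, so $\dim W\le(d_c+1)^2$.
3. Let $B$ and $\omega$ be the computed Jacobian of $b$ and gradient of $\Phi$ with respect to $(x,u_{I_+})$. Define, without forming $H$,
$$\pi:=(BB^\top)^{-1}B\omega,\qquad H:=\nabla^2_{xx}\big(\Phi-\langle\pi,b\rangle\big)(\bar x,0).\tag{11}$$
4. Draw $\xi$ uniformly from the unit sphere. Set $S_0=W+\mathbb R\xi$ and $N=\lceil Cr^{-1/2}\log(2d_x/(r\chi))\rceil$.
5. For $k=0,\dots,N-1$, extend the current orthonormal basis to a basis of $S_k$. Multiply each new basis vector by $H$, to accuracy $\zeta=r\chi/(C\sqrt{Nd_x})$. Let $S_{k+1}$ be the span of $S_k$ and these products.
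6. Form the order-2 model $M$ on $\bar x+S_N$. Let $x^+$ minimize it over $(\bar x+S_N)\cap\mathbb B(\bar x,5r)$ to within $r^3$. Return $x^+$ and $\hat\Delta=M(\bar x)-M(x^+)$.

In the next two lemmas, Assumptions 1–3 hold with $p=2$, $\gamma\ge\gamma_*$, and $r\le r_*$, where $r_*$ is decreased if necessary. Write $H[d]^2:=\langle d,Hd\rangle$.

**Lemma 3.** *With probability at least $1-\chi$, the following holds. For all $a\in W$ and $v^*\in W^\perp$ of norm at most $r$, there is $v\in S_N\cap W^\perp$ with $\|v\|\le3r$ and*

$$H[a+v]^2\le H[a+v^*]^2+Cr^3.$$

Replacing $v^*$ by $v$ changes $b$ by $\mathcal O(r^2)$, which is too large to ignore in (7). Transversality lets us cancel this change, and $\pi$ accounts for the cost of the cancellation.

**Lemma 4.** *On the event of Lemma 3,*

$$\min_{(\bar x+S_N)\cap\mathbb B(\bar x,5r)}F_\gamma\le\min_{\mathbb B(\bar x,r)}F_\gamma+Cr^3.$$

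**Theorem 3.** *Suppose Assumptions 1–3 hold with $p=2$. Let $\epsilon\in(0,1]$, $\chi_0\in(0,1)$ and $\gamma\ge\gamma_*$. Run Algorithm 1 with a sufficiently large constant $K$, using Algorithm 2 in stage 0 with $\chi=\chi_0/\big(1+\frac{1+\Delta}{\delta r_0}\big)$. With probability at least $1-\chi_0$, it outputs an $\epsilon$-stationary point after $\mathcal O((1+\Delta)\epsilon^{-3/4}+\log\gamma)$ outer iterations and*

$$\tilde{\mathcal O}\big((1+\Delta)\,\epsilon^{-7/8}\big)$$

*gradient calls.*

The proofs are in Appendix D.

**Remark 1** (Optimality)**.** Let $h$ have a 1-Lipschitz gradient and initial gap at most 1. In high dimension, finding $\|\nabla h\|^2\le\epsilon$ takes $\Omega(\epsilon^{-1})$ gradient calls in the worst case [16]. If the Hessian is also 1-Lipschitz, it takes $\Omega(\epsilon^{-7/8})$ calls, for deterministic [17] and randomized [18] methods. Take $f=h(x)$, $g=y^2/2$ and $c\equiv-1$. Then $F_\gamma=h$, and our assumptions hold because $\|\nabla h\|^2\le2(h-\inf h)\le4$ on $\mathcal X_0$. So the exponents in Theorem 2 with $p=1$ and in Theorem 3 match lower bounds for their problem classes.

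**Remark 2** (Arithmetic cost)**.** Our theorems bound oracle calls. Minimizing $M$ uses none, but it is a nonconvex problem, and we claim no efficient solver for general $p$ and $\mathcal X$. In the setting of Theorem 3, the work is polynomial for fixed $d_c$. The order-1 model depends on at most $d_c+1$ linear forms of $x$, so a grid search suffices. In Algorithm 2, the proof of Lemma 4 shows that it suffices to test the points $\bar x+a'+v(a)$. Here $a,a'$ range over an $r^3$-grid of $W\cap\mathbb B(0,2r)$, and $v(a)$ approximately minimizes $H[a+v]^2$ over $S_N\cap W^\perp\cap\mathbb B(0,3r)$, a standard trust-region subproblem.

## V. Conclusion

Under coupled constraints, the curvature of $F_\gamma$ can grow linearly in $\gamma$. This growth is confined to an explicit functional that is Lipschitz uniformly in $\gamma$. Keeping that functional exact recovers the iteration complexity of smooth optimization at every order. Under transversality, it also gives the optimal accelerated exponent $7/8$ for gradient calls. We do not know whether transversality can be removed from that last result, and we have not optimized the dependence on $d_c$.

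## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The function $g+\langle\bar\lambda,c_I\rangle$ is $\mu_g$-strongly convex in $y$, and the rest of $L$ has a $C\rho$-Lipschitz $y$-gradient. This gives strong convexity for small $\rho$, even if some $\lambda_i$ are negative.

Since $\|\nabla_yL(x,\bar y,\lambda,s)\|\le C\|z-\bar z\|$, we have $\|y(z)-\bar y\|\le C\rho$. On this neighborhood $\nabla f$ and $\nabla c$ are bounded, so $f$, $c$ and $\nabla_yL$ are regular there. Implicit differentiation of $\nabla_yL=0$, with $\|(\nabla_{yy}^2L)^{-1}\|\le2/\mu_g$, shows that $y(z)$ is regular.

The envelope theorem gives the formula for $\nabla D$. The Lipschitz and regularity claims follow by composition. Finally,

$$\nabla^2_{\lambda\lambda}D=-\nabla_yc_I(\nabla^2_{yy}L)^{-1}\nabla_yc_I^\top,$$

and $\sigma_{\min}(\nabla_yc_I)\ge\nu/2$ for small $\rho$.

(b) Take $\rho_1\le\rho/2$. The KKT conditions give $\lambda(\bar x,0)=\bar\lambda$. Adding the variational inequalities for two parameter values and using strong concavity shows that $\lambda(x,s)$ is $C$-Lipschitz.

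For small $\rho_1$, it therefore stays within $\rho/8$ of $\bar\lambda$, so the ball constraint in $\mathcal D$ is inactive. Hence $y=y(x,\lambda(x,s),s)$ satisfies $c_I\le0$ and $\langle\lambda(x,s),c_I\rangle=0$. The other constraints are below $-\nu/2$ at $(\bar x,\bar y)$, and they remain negative for small $\rho_1$. Thus $y$ is feasible with objective value $D$. It is optimal by weak duality.

(c) By Danskin's theorem, $\nabla V=\nabla_{(x,s)}D(x,\lambda(x,s),s)$, which is $C$-Lipschitz. Also $\partial_sV(x,0)=\phi(x)$. All three claims now follow from $F_\gamma(x)=\gamma[V(x,1/\gamma)-V(x,0)]$. ∎

*Proof of Lemma 2.* By Lemma 1(a), gradient descent on $L$ computes $y(z)$, $D(z)$ and $\nabla D(z)$ to accuracy $\zeta'$ in $\mathcal O(\log(1/\zeta'))$ calls.

(a) Run projected gradient ascent on $D(x,\cdot,s)$ over the nonnegative part of the ball of radius $\rho/4$ around the estimate of $\bar\lambda$. This set lies in $\mathcal D$ and contains $\lambda(x,s)$. The iteration contracts by a constant factor, so gradient errors $\zeta'$ contribute $\mathcal O(\zeta')$ in total. Taking $\zeta'=\zeta/(C\gamma)$ and $s\in\{0,1/\gamma\}$ also gives $\nabla F_\gamma$.

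(b) The values of $A$, $\nabla E$ and $\nabla\Phi$ come from at most two evaluations of $(D,\nabla D)$. For the $i$th coordinate vector $\mathbf e_i$,

$$\frac{\nabla E(x,u+h\mathbf e_i)-\nabla E(x,u)}h=\int_0^1\nabla b_i(x,u+th\mathbf e_i)\,dt=\nabla b_i(x,u)+\mathcal O(h).$$

So each $\nabla A_i$ is computable near $(\bar x,0)$. By Theorem 1(a), a $k$-fold forward difference of $\nabla A_i$ with spacing $h'$ has truncation error $\mathcal O(h')$ when $k<p$. It multiplies evaluation errors by at most $(2/h')^k$. All required tolerances are therefore polynomial in $\zeta/\gamma$. ∎

### B. Proof of Theorem 1

(a) Lemma 1(b) gives $\gamma\|\lambda^1-\lambda^0\|\le C$. For large $\gamma_*$, all arguments below lie in the ball of Lemma 1(a), and

$$\Phi(x,u)=\int_0^1\Big\langle\big(\gamma(\lambda^1-\lambda^0),1\big),\ \nabla_{(\lambda,s)}D\big(x,\lambda^0+u+t(\lambda^1-\lambda^0),t/\gamma\big)\Big\rangle dt.$$

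This is an average of translates of a regular map, paired with a bounded vector. Hence $\Phi$ is regular, and so is $b=\nabla_\lambda D(x,\lambda^0+u,0)$.

(b) Let $\beta$ exceed the bound on $\|\nabla A\|$ by 1. Admissibility then follows from (a) and Lemma 1(a). Choose $C_0$ so that

$$u^j:=\lambda(x,j/\gamma)-\lambda^j-n$$

has norm at most $C_0r$. This is possible by Lemma 1(b). Then take $r_*$ small and $\gamma_*$ large, so that in particular $5r_*\le\rho_1/2$ and $\lambda_i^j\ge(C_0+1)r$ whenever $\bar\lambda_i\ge\nu/2$.

On those coordinates no sign constraint is binding, and on the others $n_i=0$. Therefore $u\mapsto\lambda^j+u+n$ maps $Q_j$ into $\mathcal D$, and $u^j\in Q_j$. By Lemma 1(b), the two maxima in (6) are $\gamma V(x,1/\gamma)$ and $\gamma V(x,0)$.

(c) For $t\in[0,1]$, set $(E_t,\Phi_t)=(1-t)(\check E,\check\Phi)+t(\hat E,\hat\Phi)$. The corresponding map is admissible. Let $u_1,u_0$ be any maximizers in (6) for it, and put $\mathcal G(u)=u+\nabla E_t(u)/\beta$. First-order optimality gives

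$$u_1=\mathrm{Proj}_{Q_1}\Big(\mathcal G(u_1)+\frac{\nabla\Phi_t(u_1)}{\beta\gamma}\Big),\qquad u_0=\mathrm{Proj}_{Q_0}\big(\mathcal G(u_0)\big).$$

The map $\mathcal G$ is $(1-\frac\alpha{2\beta})$-Lipschitz on $Q$. Projections onto boxes act coordinatewise, so the projections of any one point onto $Q_1$ and $Q_0$ differ by at most $\|\lambda^1-\lambda^0\|$. Thus

$$\|u_1-u_0\|\le\frac{2\beta}\alpha\Big(\frac1\gamma+\|\lambda^1-\lambda^0\|\Big)\le\frac C\gamma.$$

Each maximum in (6) is convex and Lipschitz in $t$. Wherever it is differentiable, its derivative is the slope in $t$ at any maximizer. For almost every $t$, the derivative of $\Psi$ along the segment is therefore

$$(\hat\Phi-\check\Phi)(u_1)+\gamma\big[(\hat E-\check E)(u_1)-(\hat E-\check E)(u_0)\big].$$

The second term is at most $\gamma\|u_1-u_0\|\sup_Q\|\hat b-\check b\|$. Integrating over $t$ gives (7).

(d) The $u$-Jacobian of the $b$-part of $T$ is a Taylor polynomial of the symmetric matrix $\nabla_ub$. Hence this part is a $u$-gradient. By (a), on $\mathbb B(\bar x,5r)\times Q$,

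$$\|T-A\|\le Cr^{p+1},\qquad\|\nabla_uT-\nabla_uA\|\le Cr^p.$$

So $T(x,\cdot)$ is admissible for small $r_*$. Applying (7) in both directions gives (8).

With inexact coefficients, replace the polynomial $\hat b$ by $\nabla_u\int_0^1\langle\hat b(x,tu),u\rangle dt$. This linear operation fixes $u$-gradients and increases coefficient errors by at most a constant factor. The same estimates then apply. ∎

### C. Proof of Theorem 2

*The iterates stay in $\mathcal X_0$.* Steps in stage $j$ have accuracy $\tau_j$. By (9), an accepted step decreases $F_\gamma$ by more than $\theta_jr_j$. Applying Lemma 1(c) at the preceding iterate shows, inductively, that each accepted point satisfies

$$\phi(x)\le F_\gamma(x_0)+C/\gamma\le\phi(x_0)+2C/\gamma\le\phi(x_0)+1$$

when $\gamma_*$ is large enough. Similarly, the total decrease of $F_\gamma$ is at most $1+\Delta$. Stage 0 therefore has at most $1+(1+\Delta)/(\delta r_0)$ steps.

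*The later stages are short.* Let $z_j$ be the iterate at the end of stage $j$. The rejection test and (9) give

$$F_\gamma(z_j)-\min_{\mathcal X\cap\mathbb B(z_j,r_j)}F_\gamma\le(\theta_j+3\tau_j)r_j=\theta_{j+1}r_j.\tag{12}$$

The ratio $k=r_j/r_{j+1}$ is an integer. If stage $j+1$ accepted $k$ steps, it would reach a point of $\mathcal X\cap\mathbb B(z_j,r_j)$ with a decrease larger than $\theta_{j+1}r_j$, contradicting (12). So stage 1 has $\mathcal O(1/\delta)$ steps, and each later stage has at most two. Moreover, $J=\mathcal O(\log\gamma)$ and every $\theta_j\le10\delta$.

*The gradient phase is short.* Each step $d=x^+-x$ starting in $\mathbb B(z_J,r_J)$ has length at most $C/\gamma$. For large $\gamma_*$, it stays in the region where Lemma 1(c) applies around $z_J$. The projection inequality $\langle\hat g,d\rangle\le-l_\gamma\|d\|^2$ and smoothness give

$$F_\gamma(x+td)\le F_\gamma(x)-t\|d\|\big(l_\gamma\|d\|/2-\delta\big),\qquad0\le t\le1.$$

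On a nonterminal step, the last factor exceeds $10\delta$. If the polygonal path of nonterminal steps reached length $r_J$, its point at that arclength would violate (12). Each nonterminal step is longer than $22\delta/l_\gamma$. Hence there are at most $l_\gamma r_J/(22\delta)=\mathcal O(1/\delta)$ of them.

*The output is stationary.* At termination, $-\hat g-l_\gamma d\in N_{\mathcal X}(x^+)$. Therefore

$$\operatorname{dist}\big(0,\nabla F_\gamma(x^+)+N_{\mathcal X}(x^+)\big)\le2l_\gamma\|d\|+\delta\le45\delta=\sqrt\epsilon.$$

*Cost.* Summing the step counts gives the iteration bound. Lemma 2(a), applied at the previous center, supplies the LL solution estimate at each new center. Thresholding this estimate gives a valid $I$, and a valid $I_+$ for Algorithm 2. An order-$p$ model requires $\mathcal O(d_x^{p-1})$ vectors from Lemma 2(b), each to accuracy $r^{p+1}/(Cd_x^{p-1})$. This gives the bound on gradient calls. ∎

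### D. Proofs of Lemmas 3 and 4 and Theorem 3

We first check that (11) is well defined. Given $w\in\mathbb R^I$, pad it with zeros to the index set $I(\bar x)$. Assumption 3 gives $n=(n_x,n_y,n_\lambda)$ with $\Gamma(\bar x)n=(0,w)$ and $\|n\|\le\|w\|/\nu$.

The first block row says that $n_y$ is the derivative of $y(z)$ at $\bar z$ along $(n_x,n_\lambda,0)$. The second says that the derivative of $\nabla_\lambda D$ in that direction is $w$. Hence the Jacobian of $\nabla_\lambda D$ in $(x,\lambda_{I_+})$ has $\sigma_{\min}\ge\nu$ at $\bar z$. The matrix $B$ is within $Cr$ of it, so

$$\sigma_{\min}(B)\ge\nu/2,\qquad\|\pi\|\le C,\qquad\|H\|\le C.$$

*Proof of Lemma 3.* **Step 1: inexact products.** Let $e_1,\dots,e_m$ be the orthonormal vectors multiplied in line 5, in order, and let $h_1,\dots,h_m$ be the computed products. Here $m\le CN$. Complete the $e_j$ to an orthonormal basis. Define a symmetric matrix $Z$ by

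$$\langle e_i,Ze_j\rangle=\langle e_i,h_j-He_j\rangle\qquad(j\le m,\ i\ge j),$$

with zero entries when $i,j>m$. Put $\sigma=\chi/\sqrt{d_x}$. Then $\|Z\|\le\sqrt{2m}\,\zeta\le r\sigma/2$.

For $\tilde H=H+Z$, we have $\tilde He_j-h_j\in\operatorname{span}(e_1,\dots,e_{j-1})$. Thus $\tilde HS_k\subseteq S_{k+1}$ for $k<N$. Since $\|Z\|\le r$, it suffices to prove the claim for $\tilde H$.

Let $P$ be the orthogonal projector onto $W^\perp$, and set $U=P\tilde HP$ and $q=P\tilde Ha$. Since $W\subseteq S_k$, we have $PS_k\subseteq S_k$. Therefore $US_k\subseteq S_{k+1}$ and $q\in S_1$. For $v\perp W$,

$$\tilde H[a+v]^2=\tilde H[a]^2+\psi(v),\qquad\psi(v):=2\langle q,v\rangle+\langle v,Uv\rangle.$$

Let $\kappa=\max\{0,-\lambda_{\min}(U)\}$, $U_+=U+\kappa\,\mathrm{Id}$ and $\psi_+=\psi+\kappa\|\cdot\|^2$. The spectrum of $U_+$ lies in $[0,\Lambda]$ for a constant $\Lambda\ge1$.

**Step 2: the convex part.** Let $\bar v$ minimize $\psi_++r\|\cdot\|^2$ over $\mathbb B(0,r)$. Then $\bar v=-(U_++t\,\mathrm{Id})^{-1}q$ for some $t\ge r$, and

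$$\psi_+(\bar v)\le\psi(v^*)+\kappa r^2+r^3.$$

The rescaled Chebyshev polynomial $\mathcal R$ of degree $N$ for the interval $[t,t+\Lambda]$, normalized by $\mathcal R(0)=1$, satisfies $|\mathcal R|\le2e^{-N\sqrt{r/(\Lambda+1)}}\le r$ on that interval. Set

$$v_1=\bar v-\mathcal R(U_++t\,\mathrm{Id})\bar v.$$

This is a polynomial of degree $N-1$ in $U$ applied to $q$, so $v_1\in S_N\cap W^\perp$. Also $\|v_1-\bar v\|\le r^2$, and $\|\nabla\psi_+\|\le Cr$ on $\mathbb B(0,2r)$. Hence $\|v_1\|\le2r$ and

$$\psi(v_1)\le\psi_+(v_1)\le\psi(v^*)+\kappa r^2+Cr^3.\tag{13}$$

If $\kappa=0$, take $v=v_1$.

**Step 3: negative curvature.** Let $e^*$ be a unit eigenvector for the smallest eigenvalue of $PHP$. It is determined before $\xi$ is drawn. So $|\langle\xi,e^*\rangle|\ge\sigma$ with probability at least $1-\sigma\sqrt{d_x}=1-\chi$. This event does not depend on $a$ or $v^*$. Assume that it holds and that $\kappa>0$.

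Weyl's inequality gives $\|U_+e^*\|\le2\|Z\|\le r\sigma$. Let $\Pi$ be the spectral projector of $U_+$ for $[0,2r]$. Then $\|e^*-\Pi e^*\|\le\sigma/2$, and so $\|\Pi\xi\|\ge\sigma/2$.

Let $\mathcal T(z)$ be the degree-$N$ Chebyshev polynomial evaluated at $1+2(3r-z)/\Lambda$. It satisfies $|\mathcal T|\le1$ on $[3r,\Lambda]$, and $\mathcal T\ge m_N:=\frac12(1+2\sqrt{r/\Lambda})^N$ on $[0,2r]$. By the choice of $N$, the Rayleigh quotient of $U_+$ at $\mathcal T(U_+)\xi\in S_N$ is at most

$$3r+\frac{4\Lambda}{\sigma^2m_N^2}\le4r.$$

Normalize this vector and apply $P$. The result is $e\in S_N\cap W^\perp$ with $\|e\|\le1$ and $\langle e,Ue\rangle\le-\kappa+4r$. The average of the two values $\psi(v_1\pm re)$ is $\psi(v_1)+r^2\langle e,Ue\rangle$. By (13), one choice of sign gives the required $v$. ∎

*Proof of Lemma 4.* Let $x^*=\bar x+a+v^*$ minimize $F_\gamma$ over $\mathbb B(\bar x,r)$, where $a\in W$ and $v^*\perp W$. Take $v$ from Lemma 3, and define

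$$w=(w_\Phi,w_b):=\tfrac12\nabla^2_{xx}A(\bar x,0)[a+v]^2-\tfrac12\nabla^2_{xx}A(\bar x,0)[a+v^*]^2.$$

Then $\|w\|\le Cr^2$. By (11) and Lemma 3,

$$w_\Phi-\langle\pi,w_b\rangle\le Cr^3.\tag{14}$$

The vectors $\nabla_xA_i$ and $\nabla_x\partial_{u_k}A_i$ at $(\bar x,0)$ are within $r^3$ of $W$, and $v-v^*\perp W$. A second-order Taylor expansion therefore gives, uniformly in $u\in Q$,

$$A(\bar x+a+v,u)-A(x^*,u)=w+\mathcal O(r^3).$$

Define the correction $n=(n_x,n_u):=-B^\top(BB^\top)^{-1}w_b$, with $n_u$ extended by zero outside $I_+$. It satisfies

$$\|n\|\le Cr^2,\qquad n_x\in W,\qquad Bn=-w_b,\qquad\langle\omega,n\rangle=-\langle\pi,w_b\rangle.$$

Put $x'=\bar x+a+v+n_x$. For small $r_*$ we have $\|n\|\le r$, so $x'\in(\bar x+S_N)\cap\mathbb B(\bar x,5r)$.

At all points involved, $\nabla A$ is within $Cr$ of its computed value at $(\bar x,0)$. The correction thus changes $A$ by $(\langle\omega,n\rangle,Bn)+\mathcal O(r^3)$. Together with (14), this gives, for all $u\in Q$,

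$$\|b(x',u+n_u)-b(x^*,u)\|\le Cr^3,\qquad\Phi(x',u+n_u)-\Phi(x^*,u)\le Cr^3.$$

By Theorem 1(b), $F_\gamma(x')=\Psi(A(x',\cdot+n_u))$ and $F_\gamma(x^*)=\Psi(A(x^*,\cdot))$. Now (7) yields $F_\gamma(x')\le F_\gamma(x^*)+Cr^3$. ∎

*Proof of Theorem 3.* Bound (8) holds for the model restricted to $\bar x+S_N$. So, with $\tau=Kr^2$, Algorithm 2 always satisfies the second inequality in (9). By Lemma 4, it satisfies the first with conditional probability at least $1-\chi$.

The second inequality alone keeps the iterates in $\mathcal X_0$ and bounds the number of steps in stage 0 by

$$1+\frac{1+\Delta}{\delta r_0}=\mathcal O\big((1+\Delta)\epsilon^{-3/4}\big).$$

By a union bound, all these steps satisfy (9) with probability at least $1-\chi_0$. On that event Appendix C applies, since it uses the bound $\|x^+-x\|\le r_j$ only in stages $j\ge1$.

Each Krylov step, including its restricted model, needs $\mathcal O(N)$ vectors from Lemma 2. Here $N=\tilde{\mathcal O}(r_0^{-1/2})=\tilde{\mathcal O}(\epsilon^{-1/8})$. Stage 0 therefore costs $\tilde{\mathcal O}((1+\Delta)\epsilon^{-7/8})$ calls. The remaining stages and the gradient phase cost $\tilde{\mathcal O}(\epsilon^{-1/2})$. ∎

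### E. Proof of Proposition 2

Decreasing $\nu$ removes rows from the matrices in Assumptions 2 and 3 and adds columns to $\Gamma$. Both conditions are therefore preserved when $\nu$ decreases.

(a) It suffices to solve $\Gamma n=(w_1,w_2)$ with $\|n\|\le C\|(w_1,w_2)\|$. For capacities, take $n_y=(\nabla^2_{yy}L)^{-1}w_1$ and use $n_{x''}$ to satisfy the second block row. For prices, take the least-norm solution of $\nabla_yc_{I(x)}n_y=w_2$ and use $n_{x''}$ to satisfy the first block row. Set all other components to zero.

(b) If LICQ holds at a point, the proof of Lemma 1 applies there with local constants. Hence $(y_g^*,\lambda_g^*)$ is continuous near that point. In a neighborhood, inactive constraints stay bounded away from zero and the gradients of the active ones stay uniformly independent. A finite cover of the compact set $\mathcal X_0$ gives Assumption 2. This argument holds for every shift $t$.

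Next, for each pair $I_+\subseteq I$, consider the map

$$(x,\lambda)\in\mathbb R^{d_x}\times(0,\infty)^{I_+}\ \longmapsto\ c_I\Big(x,\ \arg\min_y\big\{g+\langle\lambda,c_{I_+}\rangle\big\}\Big).$$

It is $C^\infty$ and does not depend on $t$. By Sard's theorem, for almost every $t$, the vector $t_I$ is a regular value for all of these finitely many maps.

Fix such a $t$ and a point $x\in\mathcal X_0$. Let $I$ be its active set and $I_+$ the support of its multiplier. The map takes the value $t_I$ there, so its Jacobian is onto. This Jacobian is the Schur complement of the invertible block $\nabla^2_{yy}L$ in (10), formed with these index sets. That matrix is therefore onto as well.

For nearby $x'$ and small $\nu$, we have $I(x')\subseteq I$ and $I_+(x')\supseteq I_+$. Continuity and a finite cover of $\mathcal X_0$ give Assumption 3. ∎

## References

[1] L. Jiang, Q. Xiao, and T. Chen. Improved analysis of penalty-based methods for bilevel optimization with coupled constraints. 2025.

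[2] L. Jiang, Q. Xiao, L. Chen, and T. Chen. Efficient penalty-based bilevel methods: Improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.

[3] L. Jiang, Q. Xiao, V. M. Tenorio, F. Real-Rojas, A. Marques, and T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. In *NeurIPS*, 2024.

[4] H. Shen, Q. Xiao, and T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185, 2023.

[5] J. Kwon, D. Kwon, S. Wright, and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. In *ICLR*, 2024.

[6] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025. arXiv:2306.14853.

[7] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.

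[8] T. Hong and P. Grigas. A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476, 2026.

[9] Y. Shen, Y. He, W. Wang, and Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.

[10] X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[11] C. Cartis, N. Gould, and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.

[12] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018.

[13] R. Fletcher. Second order corrections for non-differentiable optimization. In *Numerical Analysis*, Lecture Notes in Mathematics 912. Springer, 1982.

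[14] S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 26(4), 2001.

[15] S. M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5(1), 1980.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[17] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
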